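# The second-order cone cutting surface method: improved complexity and a lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze the analytic center cutting surface method of Oskoorouchi and Mitchell. It starts from the unit ball of $\mathbb R^m$, adds at most $p$ linear or second-order cone cuts per iteration, and keeps all of them. Their bound on the number of cuts needed to reach a ball of radius $\varepsilon$ is $O(mp^3/(\varepsilon^2\mu))$, where $\mu$ is a condition number. Let $L=\log(1/\varepsilon)\ge2$. We prove that, with central or deep cuts and approximate centers, the same method needs at most $mpL^{O(1)}\varepsilon^{-\psi(m/L)}$ cuts, for an explicit function with $\psi(\alpha)<\min\{\sqrt\alpha,2\}$. In particular, $mpL^{O(1)}e^{\sqrt{mL}}$ cuts suffice. For every fixed even $m$ and small $\varepsilon$, this is optimal up to a power of $L$, as we show by an example with central linear cuts and exact centers.

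**Keywords:** Analytic center, second-order cone, cutting surface methods, worst-case complexity.

## 1 Introduction

The analytic center cutting plane method goes back to Sonnevend [18]. Its complexity was studied by Nesterov [12] and Goffin, Luo and Ye [6] for single linear cuts, and by Ye [20] and Goffin and Vial [7] for multiple linear cuts. Oskoorouchi and Goffin treated semidefinite cuts [14] and single second-order cone cuts [15].

The closest work to ours is that of Oskoorouchi and Mitchell [16], who add up to $p$ second-order cone cuts at a time. Their Theorem 11 bounds the total number of cuts by $O(mp^3/(\varepsilon^2\mu))$. Basescu and Mitchell [3] treated general conic cuts, and removed the condition number in [11] by modifying the cuts. These bounds are quadratic in $1/\varepsilon$. A logarithmic dependence is available for different algorithms, which discard cuts: see Atkinson and Vaidya [2], Vaidya [19], Jiang et al. [8], and Obozov and Gasnikov [13]. Our subject is the method of [16] itself, in which no cut is dropped, modified or reweighted.

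We prove two results, under the assumptions of Section 3. First, with $L=\log(1/\varepsilon)$, the number of cuts is at most
$$mp\,L^{\kappa}\,\varepsilon^{-\psi(m/L)},\qquad \psi(\alpha)<\min\{\sqrt\alpha,\,2\},\tag{1}$$
where $\kappa$ is an absolute constant (Theorem 9). This is linear in $p$ and has no condition number. The exponent of $1/\varepsilon$ tends to zero when $m=o(L)$. When $m$ is proportional to $L$, the bound improves on both $\varepsilon^{-2}$ and $e^{\sqrt{mL}}$ by a power of $1/\varepsilon$. For instance, at $m=4L$ both of these equal $\varepsilon^{-2}$, while $\psi(4)\approx1.61$.

Second, for every fixed even $m$, central linear cuts can force the method with exact centers to add $p\,e^{\sqrt{mL}}/L^{O(1)}$ cuts (Theorem 12). In these dimensions the worst case is therefore determined up to a power of $\log(1/\varepsilon)$.

Several tools are borrowed. The comparison of barrier values and the determinant estimate come from [6, 12, 20]. Lemma 2 adapts Dudley's device for approximating convex sets [5]. The buckets in Lemma 4 follow Russo and Van Roy [17]. We measure localization sets by the optimal designs of Kiefer and Wolfowitz [10]. The convexity along matrix geodesics in Lemma 8 is of the kind found by Kempf and Ness [9].

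## 2 Preliminaries

Logarithms are natural. We put $d=m+1$ and $\hat y=(1;y)$ for $y\in\mathbb R^m$. The letter $\mathcal K$ denotes a second-order cone $\{(\xi;\bar s):\|\bar s\|\le\xi\}$ of any size, with $\mathcal K=\mathbb R_+$ in size one. With $J=\mathrm{diag}(1,-1,\dots,-1)$, we write $\det s=s^TJs$. See [1] for background.

A *cut* is a constraint $s(y)=A\hat y\in\mathcal K$ such that $s(y)\in\operatorname{int}\mathcal K$ for some $y$. Without this last condition its barrier would be undefined. Put
$$Q=A^TJA,\qquad \sigma(y)=\sqrt{\det s(y)}=\sqrt{\hat y^TQ\hat y}.$$
The function $\sigma$ is concave on the feasible set $\mathcal C$ of the cut and positive in its interior. A *linearization* of the cut is an affine function $\ell(y)=v^TJs(y)$ with $v\in\mathcal K$ and $\det v=1$.

**Lemma 1** *Every linearization satisfies $\ell\ge\sigma$ on $\mathcal C$, and $\ell(y)\le0$ whenever $-s(y)\in\mathcal K$. Moreover, $\log\sigma-\frac12\log\ell$ is concave on $\operatorname{int}\mathcal C$.*

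**Proof.** Apply a linear automorphism of $\mathcal K$ that preserves $\det$ and takes $v$ to $(1;0)$. Then $\ell=\xi$ and $\sigma^2=\xi^2-\|\bar s\|^2$. The inequalities are now clear, and $\sigma^2/\ell=\xi-\|\bar s\|^2/\xi$ is concave. ■

The next lemma will divide cuts into classes within which slacks are small.

**Lemma 2** *Let $b_1\ge b_2\ge b_3\ge1$. The pairs $(v,z)\in\mathbb R^3\times\mathbb R^3$ with $|v_j|\le1$, $|z_j|\le b_j$ and $|v^Tz|\le1$ can be divided into $O(b_2\sqrt{b_3}\log^6(2b_1))$ classes such that $v^Tz'\le14$ for any two pairs $(v,z)$, $(v',z')$ in one class.*

**Proof.** Let $q=\lceil\log_2b_1\rceil$. Round $|v_j|$ up to $V_j\in\{1,\frac12,\dots,2^{-q}\}$, and $|z_j|$ up to $Z_j\in\{b_j,\frac12b_j,\dots,2^{-q}b_j\}$. Fix these six numbers and the six signs. There are $O(\log^6(2b_1))$ choices.

Put $\pi_j=V_jZ_j\le b_j$. If $\pi_j>1$, then $|v_j|>V_j/2$ and $|z_j|>Z_j/2$. Reorder the coordinates so that $\pi_1\ge\pi_2\ge\pi_3$. We still have $\pi_2\le b_2$ and $\pi_3\le b_3$. If $\pi_2\le1$, then $|v^Tz|\le1$ forces $\pi_1\le12$, and one class suffices.

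Otherwise multiply each $z$ by $Z_1/|z_1|$ and each $v$ by $V_2/|v_2|$. These factors lie in $[1,2)$, so it is enough to treat the rescaled pairs. They all have the same $z_1$ and the same $v_2$, and $|v^Tz|\le4$. Define
$$w=v_2z_2,\qquad x=z_3\sqrt{V_3/Z_3},\qquad \theta=v_3\sqrt{Z_3/V_3}.$$
Then $|w|\le2b_2$ and $|x|,|\theta|\le2\sqrt{b_3}$. Classify the pairs by the integers $n=\lfloor\theta-x\rfloor$ and $\lfloor w+\frac12(x+n)^2\rfloor$. This gives $O(b_2\sqrt{b_3})$ classes. Within a class, with $\delta=x'-x$,
$$v^Tz'\le4+(w'-w)+\theta\delta\le5+(\theta-x-n)\delta-\tfrac12\delta^2\le6.\qquad■$$

We now define the exponent in (1). As $\beta$ increases from $0$ to $\infty$, the function $(1-e^{-4\beta})/(2\beta)$ decreases from $2$ to $0$. Let $\beta(x)$, $0<x<2$, be its inverse. Then $(2-x)/4\le\beta(x)<1/(2x)$, and $\beta(x)=O(2-x)$ as $x\to2$.

**Definition 3** *For $\alpha\ge0$, the number $\psi(\alpha)\in[0,2)$ is defined by $\int_0^{\psi(\alpha)}dx/\beta(x)=\alpha$.*

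The function $\psi$ is increasing and concave. For $\alpha>0$, the facts above give
$$2\psi\psi'=1-e^{-4\psi'},\qquad 2-2e^{-\alpha/4}\le\psi(\alpha)<\min\{\sqrt\alpha,2\}.\tag{2}$$

## 3 Second-order cone cutting surface method

We state the method of [16] in the dual space. The task is to find a point of an unknown ball $\mathcal B$ with center $y^*$ and radius $\varepsilon$. After $k$ oracle calls, $\mathcal D^k$ is the intersection of $\mathcal D^0$ with all cuts received. Its barrier is
$$\phi_k(y)=\log\sigma_0(y)+\sum_i\log\sigma_i(y),\qquad \sigma_0(y)=\sqrt{1-\|y\|^2},$$
where the sum runs over those cuts. The maximizer $c_k$ of $\phi_k$ is the analytic center.

**Algorithm 1** *For $k=1,2,\dots$:*

**Step 1.** *Compute an approximate analytic center $\bar y_k\in\operatorname{int}\mathcal D^{k-1}$.*

**Step 2.** *Call the oracle, and stop if $\bar y_k\in\mathcal B$.*

**Step 3.** *Otherwise the oracle returns $p_k$ cuts that hold on $\mathcal B$, where $1\le p_k\le p$. Add all of them to form $\mathcal D^k$.*

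**Assumption 1** *$\mathcal D^0$ is the unit ball, $\mathcal B\subset\mathcal D^0$, and $L=\log(1/\varepsilon)\ge2$.*

**Assumption 2** *Each cut $i$ of call $k$ satisfies $-s_i(\bar y_k)\in\mathcal K$.*

The cut is *central* if $s_i(\bar y_k)=0$, which is the case analyzed in [16], and *deep* otherwise.

**Assumption 3** *$\phi_{k-1}(\bar y_k)\ge\phi_{k-1}(c_{k-1})-1$.*

The approximate centers of [16] satisfy this. By inequality (16) there, their gap is at most $\eta^2/(4(1-\eta))$, with $\eta=0.15$. We assume nothing about the norms or condition numbers of the cuts.

Assumption 1 implies $\sigma_0(y^*)\ge\varepsilon$. It also implies that every affine function $\ell$ satisfies
$$\max_{\mathcal D^0}|\ell|\le\frac2\varepsilon\max_{\mathcal B}|\ell|.\tag{3}$$

Multiplying a cut by a positive number only adds a constant to the barrier. For the analysis, we scale the cuts of call $k$ successively so that
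$$\sigma_i(c_k)=e^{u_k},\quad\text{where } u_k=-\phi_{k-1}(c_k)/p_k.$$
By induction,
$$\max\phi_k=0\quad\text{and}\quad u_k\ge0\qquad\text{for all }k.\tag{4}$$

## 4 Convergence analysis and complexity

Fix a finite initial part of a run, and let $N$ be its number of cuts. We first show that few cuts can have small slacks on a large ellipsoid. We then use (4), which says that slacks are small on average, to show that the localization sets must shrink. All constants in this section are absolute.

### 4.1 Counting cuts

Suppose a linearization $\ell_i$ has been chosen for a cut $i$ of call $k$. Then $\ell_i(\bar y_k)\le0$ and $\ell_i(c_k)\ge e^{u_k}\ge1$. The zero $y^i$ of $\ell_i$ on the segment $[\bar y_k,c_k]$ is called its *base point*. It lies in $\operatorname{int}\mathcal D^{k-1}$.

**Lemma 4** *Let $R,M\ge1$, and let $\mathcal I$ be a set of cuts with linearizations satisfying $|\ell_i|\le M$ on $\mathcal D^0$. Suppose that $\ell_i(y^j)\le R$ whenever $i,j\in\mathcal I$ and $i$ comes from an earlier call than $j$. Then $|\mathcal I|=O(mpR^2\log^2(2M))$.*

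**Proof.** Let $a_i=\nabla\ell_i$, so $\|a_i\|\le M$. Take $j\in\mathcal I$ from call $k$, and put $h=c_k-y^j$. Then $a_j^Th\ge1$ and $\|h\|\le2$. Since $e^{u_k}\le\ell_j(c_k)\le M$, concavity and Assumption 3 give $\phi_{k-1}\ge-\tau$ on $[\bar y_k,c_k]$, where $\tau=p\log(3M)$. Hence, by (4),
$$2\phi_{k-1}\big(\tfrac12(y^j+c_k)\big)-\phi_{k-1}(y^j)-\phi_{k-1}(c_k)\le2\tau.$$
Every term of the barrier contributes a nonnegative amount to the left side. By Lemma 1, an earlier cut $i\in\mathcal I$ contributes at least
$$-\tfrac12\log(1-\rho_i^2)\ge\tfrac12\rho_i^2,\qquad \rho_i=\frac{a_i^Th}{2\ell_i(y^j)+a_i^Th}.$$
Since $\ell_i(y^j)\le R$, we have $\min\{1,|a_i^Th|\}\le3R|\rho_i|$. Summing over the cuts of $\mathcal I$ from earlier calls,
$$\sum_i\min\{1,(a_i^Th)^2\}\le36R^2\tau.\tag{5}$$

Place the cuts of $\mathcal I$, in order of arrival, into $\lceil144R^2\tau\rceil+p$ buckets. By (5), when $j$ arrives, some bucket has no cut from call $k$ and has $\sum(a_i^Th)^2\le1/4$. Put $j$ there.

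For this bucket, the matrix $H=\frac1{16}I+\sum a_ia_i^T$ satisfies $h^THh\le1/2$ before the insertion. Thus $a_j^TH^{-1}a_j\ge2$, and the insertion at least triples $\det H$. A bucket of size $b$ therefore has $3^b\le(1+16bM^2/m)^m$, which gives $b=O(m\log(2M))$. ■

**Lemma 5** *$N=O(mp\,\varepsilon^{-2}L^3)$.*

**Proof.** Linearize cut $i$ with $v=s_i(y^*)/\sigma_i(y^*)$, so that $\ell_i(y^*)=\sigma_i(y^*)$. Since $\ell_i\ge0$ on $\mathcal B$, it is at most $2\sigma_i(y^*)$ there. By (3), $|\ell_i|\le4\sigma_i(y^*)/\varepsilon$ on $\mathcal D^0$. As $\ell_i(c_k)\ge1$, we get $\sigma_i(y^*)\ge\varepsilon/4$.

By (4), $\sum_i\log\sigma_i(y^*)\le L$. Hence $\mathcal I=\{i:\sigma_i(y^*)\le e\}$ satisfies $N\le L+|\mathcal I|(1+\log(4/\varepsilon))$. Apply Lemma 4 with $R=M=4e/\varepsilon$. ■

If $m>4L^2$, then (2) gives $L(2-\psi(m/L))\le1$, and Lemma 5 already proves (1). **For the rest of this section we assume $m\le4L^2$.** Powers of $d$ can then be absorbed into $L^{O(1)}$.

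Let $P_k$ maximize the determinant over the convex hull of $\{\hat y\hat y^T:y\in\mathcal D^k\}$, and put
$$X_k=\tfrac12\log(\det P_0/\det P_k).$$
For any positive definite $d\times d$ matrix $P$, write the eigenvalues of $P^{-1}P_k$ as $e^{2\lambda_1}\ge\dots\ge e^{2\lambda_d}$, and define
$$\Lambda_k(P)=\sum_{j\le\min\{4,d\}}\max\{\lambda_j,0\},\qquad f_i(P)=\tfrac14\log\operatorname{tr}(Q_iPQ_iP).$$
Thus $\Lambda_k(P)$ measures how much thinner $P$ is than $P_k$ in four directions. The quantity $e^{2f_i(P)}$ is the Frobenius norm of $P^{1/2}Q_iP^{1/2}$, and measures the squared slack of cut $i$ on the ellipsoid of $P$.

**Lemma 6** *Let $1\le k\le T$, and let $N_T$ be the number of cuts in the first $T$ calls.*

*(a) $\hat y^TP_k^{-1}\hat y\le d$ for $y\in\mathcal D^k$, and $0\le X_k\le X_T\le mL$.*

*(b) $\Lambda_k(P_T)\le\min\{X_T-X_k+2,\ 4L+2\log(4d)\}$.*

*(c) The sum of $f_i(P_T)$ over these $N_T$ cuts is at most $N_T\log(2d^2)+L$.*

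**Proof.** (a) The first claim is the optimality condition $\operatorname{tr}(P_k^{-1}(\hat y\hat y^T-P_k))\le0$. The maximal determinant is monotone under inclusion, and for $\mathcal B$ it equals $\varepsilon^{2m}\det P_0$. This gives the second claim.

(b) By (a), the eigenvalues $e^{-2\lambda_j}$ of $P_k^{-1}P_T$ have sum at most $d$. By the arithmetic-geometric mean inequality, any $d-r$ of them have product at most $e^r$. The product of all of them is $e^{-2(X_T-X_k)}$. Hence $\lambda_1+\dots+\lambda_r\le X_T-X_k+r/2$, which gives the first bound.

Next let $\ell(y)=a^T\hat y$. By (a), $\ell^2\le d\,a^TP_Ta$ on $\mathcal B$. By (3),
$$a^TP_ka\le\max_{\mathcal D^0}\ell^2\le4d\varepsilon^{-2}a^TP_Ta.$$
So $\lambda_1\le L+\frac12\log(4d)$, which gives the second bound.

(c) Let $M_i=\max_{\mathcal D^T}\sigma_i$. For $y,y'\in\mathcal D^T$ we have
$$0\le2\hat y^TQ_i\hat y'\le4\sigma_i\big(\tfrac12(y+y')\big)^2\le4M_i^2.$$
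Since $P_T$ is an average of matrices $\hat y\hat y^T$, the trace in $f_i(P_T)$ is an average of numbers $(\hat y^TQ_i\hat y')^2$. Thus $f_i(P_T)\le\log(\sqrt2M_i)$.

The centroid $g$ of a convex body $\mathcal D\subset\mathbb R^m$ satisfies $g-(\mathcal D-g)/m\subset\mathcal D$ [4]. By concavity, the centroid of $\mathcal D^T$ has $\sigma_i(g)\ge M_i/d$ and $\sigma_0(g)\ge\varepsilon/d$. Now use $\phi_T(g)\le0$. ■

**Lemma 7** *If $\Lambda_k(P)\le4L$, then at most $pL^{O(1)}e^{\Lambda_k(P)/2}$ cuts from calls $k,k+1,\dots$ satisfy $f_i(P)\le0$.*

**Proof.** Set aside the at most $p$ cuts of call $k$. Choose $G$ with $P=GG^T$ and $P_k=G\,\mathrm{diag}(e^{2\lambda_j})G^T$, and use the coordinates $\zeta=G^{-1}\hat y$. If $d<4$, append zero coordinates with $\lambda_j=0$.

Let $f_i(P)\le0$. The largest eigenvalue $\nu$ of $G^TQ_iG$ lies in $(0,1]$. Let $\omega$ be a unit eigenvector for it. The vector $v=A_iG\omega/\sqrt\nu$ has $\det v=1$, and it lies in $\mathcal K$ for one of the two signs of $\omega$. The corresponding linearization is $\ell_i=\sqrt\nu\,\omega^T\zeta$. Its coefficient vector in the coordinates $\zeta$ has norm at most one.

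Put $b_j=\sqrt d\,e^{\max\{\lambda_j,0\}}$ for $j\le4$. By Lemma 6(a), points of $\mathcal D^k$ satisfy
$$\|\zeta\|\le b_1,\qquad |\zeta_2|\le b_2,\qquad |\zeta_3|\le b_3,\qquad \|(\zeta_4,\zeta_5,\dots)\|\le b_4.$$
This applies to all the base points. Also, (3) gives $|\ell_i|\le M=2b_1/\varepsilon$ on $\mathcal D^0$, and $\log M=O(L)$.

Let $v^i$ consist of the first three coefficients of $\ell_i$. Let $z^i$ consist of the first three $\zeta$-coordinates of $y^i$, divided by $b_4$. Then
$$\big|\ell_i(y^j)/b_4-(v^i)^Tz^j\big|\le1 .$$
In particular $|(v^i)^Tz^i|\le1$. Lemma 2, with the bounds $b_j/b_4$, divides the cuts into $O(b_2b_3^{1/2}b_4^{-3/2}L^6)$ classes within which $\ell_i(y^j)\le15b_4$. By Lemma 4, each class has $O(mpb_4^2L^2)$ members. Finally,
$$b_2\sqrt{b_3b_4}\le\sqrt{b_1b_2b_3b_4}=d\,e^{\Lambda_k(P)/2}.\qquad■$$

### 4.2 Convergence

The linearizations in Lemma 7 depend on $P$. We need one inequality that holds for all later localization sets at once, and we obtain it by convexity.

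**Lemma 8** *There is a number $B=pL^{O(1)}$ with the following property. For any set $\mathcal I$ of $n\ge1$ cuts from calls $k,k+1,\dots$, there is $\theta\in[\frac14,1]$ such that, for every positive definite $P$,*
$$\sum_{i\in\mathcal I}f_i(P)\ge\theta n\Big(2\log\frac nB-\Lambda_k(P)-4-\log d\Big).$$

**Proof.** Write $\Lambda=\Lambda_k$ and $F=\frac1n\sum_{i\in\mathcal I}f_i$. If cut $i$ comes from call $l\ge k$, then $c_l\in\mathcal D^k$, and
$$1\le\hat c_l^TQ_i\hat c_l\le e^{2f_i(P)}\,\hat c_l^TP^{-1}\hat c_l\le d\,e^{2f_i(P)+2\Lambda(P)}.$$
Hence
$$f_i(P)\ge-\Lambda(P)-\log d.\tag{6}$$
This proves the lemma with $\theta=1$ if $n<B$. Otherwise put $x_0=2\log(n/B)\ge0$. By Lemma 5, we have $x_0\le4L$ if the power of $L$ in $B$ is large enough. For $x\ge0$ define
$$h(x)=\inf\{F(P):\Lambda(P)\le x\},$$
which is finite by (6). We establish three properties of $h$.

First, $h(x_0)\ge-1$. Suppose that $\Lambda(P)\le x_0$ and $F(P)<-1$. By (6), at least $n/(4L+\log d)$ cuts have $f_i(P)\le0$. Lemma 7 allows at most $pL^{O(1)}n/B$ such cuts. This is a contradiction if the power of $L$ in $B$ is large enough.

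Second, $h$ is convex. Any two positive definite matrices are the endpoints of a curve $P(s)=Ge^{sD}G^T$, $0\le s\le1$, with $D$ diagonal. Along it,
$$\operatorname{tr}\big(Q_iP(s)Q_iP(s)\big)=\sum_{a,b}(G^TQ_iG)_{ab}^2\,e^{s(D_{aa}+D_{bb})},$$
so $f_i(P(s))$ is convex in $s$. Also, $\Lambda(P)$ is the maximum of $0$ and of the numbers $\frac12\log\det(W^TP^{-1}W)$, where $W$ has at most four columns and $W^TP_k^{-1}W=I$. By the Cauchy–Binet formula, each of these determinants is a nonnegative combination of exponentials in $s$. So $\Lambda(P(s))$ is convex too, and the convexity of $h$ follows.

Third, for $s\ge0$ we have $F(e^{\pm2s}P)=F(P)\pm s$, while
$$\Lambda(e^{-2s}P)\le\Lambda(P)+4s,\qquad \Lambda(e^{2s}P)\le\max\{\Lambda(P)-s,0\}.$$
Thus $h(x+4s)\le h(x)-s$ and $h(x)\le h(x+s)+s$. The right derivative of $h$ at $x_0$ is therefore $-\theta$ for some $\theta\in[\frac14,1]$.

Together these properties give
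$$F(P)\ge h(\Lambda(P))\ge-1+\theta(x_0-\Lambda(P))\ge\theta(x_0-\Lambda(P)-4).\qquad■$$

We can now prove the main result.

**Theorem 9** *There is an absolute constant $\kappa$ such that, under Assumptions 1–3, Algorithm 1 finds a point of $\mathcal B$ after adding at most*
$$mp\,L^{\kappa}\,\varepsilon^{-\psi(m/L)}\ \le\ mp\,L^\kappa\min\big\{e^{\sqrt{mL}},\ \varepsilon^{-2}\big\}$$
*cuts.*

**Proof.** The case $m>4L^2$ was settled after Lemma 5. Assign call $k$ the level $\lfloor X_k\rfloor$. The possible levels are $0,\dots,S-1$, where $S=\lfloor mL\rfloor+1$. Let $n_w$ be the number of cuts at level $w$. If $n_w>0$, apply Lemma 8 to these cuts, with $k$ the first call at that level, and obtain $\theta_w$. Empty levels contribute zero to all sums below.

Fix a level $v$, and let $T$ be the last call of level at most $v$, if there is one. Sum the inequalities of Lemma 8 over $w\le v$, with $P=P_T$. By Lemma 6(b), the $\Lambda$-term for level $w$ is at most $\min\{v-w,4L\}+O(\log L)$. Lemma 6(c) and $N_T\le4\sum_{w\le v}\theta_wn_w$ then give
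$$\sum_{w\le v}\theta_wn_w\Big(2\log\frac{n_w}{B'}-\min\{v-w,4L\}\Big)\le L.$$
Here $B'=pL^{O(1)}\ge L$ does not depend on $v$.

Put $z_w=\theta_wn_w/(SB')$ and $Z_v=\sum_{w\le v}z_w$. We have $n_w/B'\ge Sz_w$. By Jensen's inequality, $\sum_{w\le v}z_w\log(Sz_w)\ge Z_v\log Z_v$. Therefore
$$2Z_v\log Z_v\le1+\sum_{w\le v}z_w\min\{v-w,4L\}=1+\int_0^{4L}\sum_{w<v-s}z_w\,ds.\tag{7}$$

Let $t(x)=L\psi(x/L^2)$. We claim that $Z_v\le e^{1+t(v)}$. For $v=0$ this follows from $2Z_0\log Z_0\le1$. Let $v\ge1$, and assume the claim for smaller levels. The integrand in (7) vanishes for $s\ge v$. For $s<v$, monotonicity and concavity of $t$ bound it by
$$e^{1+t(v-s)}\le e^{1+t(v)-st'(v)}.$$
By (2), $\int_0^{4L}e^{-st'(v)}ds=2t(v)$. Hence
$$2Z_v\log Z_v\le1+2t(v)e^{1+t(v)}\le2(1+t(v))e^{1+t(v)}.$$
The claim follows because $z\log z$ is increasing for $z\ge1$.

Finally, $N\le4SB'Z_{S-1}\le pL^{O(1)}e^{t(mL)}$ and $t(mL)=L\psi(m/L)$. The bound holds for every finite part of the run, so the algorithm stops. ■

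For central cuts, [16, Section 4.1] recovers the center in $O(p_k\log(p_k+1))$ Newton steps. The total number of Newton steps is then $O(\log(p+1))$ times the bound of Theorem 9.

## 5 Worst-case behavior

We now show that Theorem 9 is sharp in fixed even dimension. In this section $m$ is even, $\varepsilon$ is small, and implied constants depend only on $m$. Centers are exact, so $\bar y_k=c_{k-1}$. At call $k$ the oracle returns $p$ copies of one linear cut $\ell_k\ge0$ with $\ell_k(c_{k-1})=0$. We do not use the scaling (4). Put
$$\varphi_k=\frac1p\log\sigma_0+\sum_{i\le k}\log\ell_i,\qquad U_k(y)=\varphi_k(c_k)-\varphi_k(y).$$

**Lemma 10** *(a) $\ell_i(c_k)/\ell_i(c_{k-1})\in[\frac13,3]$ for $i<k$.*

*(b) $U_k(y)\ge(1-\frac1k)U_{k-1}(y)-\log k$ for $y\in\operatorname{int}\mathcal D^k$.*

**Proof.** (a) Let $h=c_k-c_{k-1}$. The optimality of the two centers gives
$$\big(\nabla\varphi_{k-1}(c_{k-1})-\nabla\varphi_{k-1}(c_k)\big)^Th=1.$$
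Every barrier term contributes a nonnegative amount. The term of $\ell_i$ contributes $(r-1)^2/r$, where $r$ is the ratio in question. Hence $r\in[\frac13,3]$.

(b) Let $y'=c_{k-1}+(y-c_{k-1})/k$. Then $\ell_k(y')=\ell_k(y)/k$, and by concavity $\varphi_{k-1}(y')-\varphi_{k-1}(y)\ge(1-\frac1k)U_{k-1}(y)$. Now use $U_k(y)\ge\varphi_k(y')-\varphi_k(y)$. ■

Name the coordinates $x_1,z_1,\dots,x_{m/2},z_{m/2}$. Put
$$t=\sqrt{mL},\qquad \Delta=\frac1{32L},\qquad \eta=L^{-Ct},$$
where $C$ is a large constant depending only on $m$. The first $m$ calls return the *sign cuts* $x_j\ge0$ and $z_j\ge0$, which are central by symmetry.

Stages $j=1,\dots,m/2$ follow. Stage $j$ consists of rounds. Suppose a round starts with $(x_j,z_j)=(r,sr)$ at the center. It has two parts.

1. The oracle returns the *lower cut* $z_j\ge(s+\Delta)x_j-\Delta r$.
2. It then returns *upper cuts* $z_j\le s'x_j$, where $s'$ is the ratio $z_j/x_j$ at the current center. It returns at least one, and continues until the center has $x_j\le r/2$.

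The stage ends with the first round that finishes with $x_j\le\varepsilon/\eta^2$. Call this final value $x_j^*$. If $j<m/2$, the next call returns the *link*
$$\tfrac12(x_{j+1}+z_{j+1})+\eta\ge\gamma_jx_j,$$
with $\gamma_j$ chosen to make it central. We stop the construction early if the number of calls reaches $e^t$.

The upper cuts of a stage all pass through the origin of its plane, and so they resist the movement of the center toward it. The link passes this resistance on to the next stage.

To follow the process we use a test point $g$, whose coordinates in plane $j$ are $(\rho_j,\rho_j/4)$. Let $r_j$ be the value of $r$ in the latest round of stage $j$, with $r_j=1$ before that stage. Set
$$\rho_j=\frac{\Delta r_j}{20}\ \text{ before link } j,\qquad \rho_j=\frac{\Delta x_j^*(r_{j+1}+\eta)}{200}\ \text{ from link } j\text{ on}.$$
The point $g$ moves just before a round starts or a link is added. No $\rho_j$ ever increases.

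**Lemma 11** *(a) A stage has at most $2L$ rounds. Its first round has $r=\Omega(1)$, and a round that starts at $r$ finishes with $x_j\in[r/9,r/2]$.*

*(b) At all times, the ball of radius $\varepsilon$ about $g$ lies in the interior of the localization set.*

*(c) When $g$ moves, only $\log\sigma_0(g)$ and the logarithms of the slacks of lower cuts can increase. Each increases by at most $\log2$ over the whole run.*

*(d) At the end of every round, $U_k(g)=O(k\log L)$.*

**Proof.** (a) Lemma 10(a) for the sign cuts shows that $x_j\ge r/9$ throughout a round. Since $r$ at least halves from one round to the next, there are at most $2L$ rounds.

The first round has $s=1$ by symmetry. So the first upper cut has slope at most $9$, and $z_j\le9x_j$ from then on. Within a round, the lower cut gives $z_j/x_j\ge s-8\Delta$. Hence all the slopes $s$ and $s'$ lie in $[\frac12,9]$.

Consider the center just before link $j$. The coordinates of later planes have a common value $\xi$, and stationarity gives $\xi^2=p(1-\|y\|^2)$. By induction, the earlier links give $x_l=O(x_l^*)$ for $l<j$. So all other coordinates are $o(1)$, and $\xi=\Omega(1)$. Consequently
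$$\Omega(1)\le\gamma_jx_j^*=\xi+\eta\le2 .$$
Link $j$ thus enforces $x_j=O(x_j^*)$, which continues the induction. The next stage starts with $r\ge\xi/3$. The same stationarity equation gives $r=\Omega(1)$ for the first stage.

(b) and (c). The slacks at $g$ are as follows.

- A sign cut or upper cut in plane $j$ has slack equal to $\rho_j$ times a fixed number in $[\frac14,9]$.
- A lower cut from a round with value $r$ has slack in $[\Delta r/2,\Delta r]$. This slack increases as $\rho_j$ decreases.
- Link $j$ has slack $\frac58\rho_{j+1}+\eta-\gamma_j\rho_j\ge\Delta(r_{j+1}+\eta)/50$, and this slack never increases.

For the last item, note that $\gamma_j\rho_j\le\Delta(r_{j+1}+\eta)/100$. Before link $j+1$ we have $\frac58\rho_{j+1}=\Delta r_{j+1}/32$. Afterwards $r_{j+1}\le\eta$ and $\rho_j$ is constant.

Since also $\|g\|=o(1)$, part (c) follows. Dividing the slacks by the norms of the gradients shows that $g$ is at distance $\Omega(\min_j\rho_j)$ from every cut. This distance is $\Omega(\Delta\varepsilon/\eta)$, which exceeds $\varepsilon$.

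(d) At the end of a round, the center satisfies $x_l,z_l=O(r_l)$ in every plane. In a plane whose link has been added, that link gives
$$x_l,z_l=O\big(x_l^*(r_{l+1}+\eta)\big).$$
So $x_l,z_l=O(L\rho_l)$ in all planes. By the list above, every cut has slack at the center at most $O(L)$ times its slack at $g$. ■

**Theorem 12** *Let $m$ be even. There are positive constants $\kappa_m$ and $\varepsilon_m$ with the following property. For every $p\ge1$ and $\varepsilon\le\varepsilon_m$, there are a ball of radius $\varepsilon$ and an oracle returning $p$ central linear cuts per call, for which Algorithm 1 with exact centers adds at least $p\,L^{-\kappa_m}e^{\sqrt{mL}}$ cuts.*

**Proof.** Take $\mathcal B$ to be the ball about the final test point. By Lemma 11(b), all the answers are valid and no query made during the construction lies in $\mathcal B$. We may assume that all stages finish in $K\le e^t$ calls, since otherwise we are done.

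Let $u=U_k(g)/k\ge0$. By Lemma 11(d), choose $a=O(\log L)$ so that $u\le a-3$ at the end of every round. By Lemma 10(b), call $k$ lowers $\min\{u,a\}$ by at most $(2a+\log k)/k$.

When one round is followed by another in the same stage, the move of $g$ lowers the logarithms of the slacks of upper cuts. Call their total decrease, divided by the current number $k$ of calls, the *gain* of the round. A gain is at most $\log9<3$, so it is added in full to $\min\{u,a\}$. By Lemma 11(c), the adverse effect of all moves between calls $k_1$ and $k_2$ is at most $2+\log(k_2/k_1)$. Hence the gains between these calls satisfy
$$\sum\text{gains}\le O(\log L)+\sum_{k_1<k\le k_2}\frac{\log k+O(\log L)}k.\tag{8}$$

We show by induction that the gains of each stage total at least $L-O(t\log L)$, and that at its end its upper cuts make up at least a fraction $1-3/L$ of all calls.

Let $k_1$ be the number of calls before stage $j$. Let $k_2$ be the number of calls at the end of its last round that starts with $r>\eta$. There are $\Omega(Ct\log L)$ such rounds. After each, both $\rho_j$ and, if $j>1$, $\rho_{j-1}$ decrease by a factor of at least $4/3$.

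At the end of any round, at least half of the calls of stage $j$ are upper cuts. Moreover, either $k_1=m$, or by induction at least half of the first $k_1$ calls are upper cuts of stage $j-1$. So each of these rounds has gain $\Omega(1)$. Since $\log k\le t$, inequality (8) gives
$$\Omega(Ct\log L)\le O(t)\big(1+\log(k_2/k_1)\big).$$
The implied constants here do not depend on $C$. Thus $k_2\ge L^2k_1$ if $C$ is large enough.

From call $k_2$ to the end of the stage, all but at most $k_1+2L$ calls are upper cuts of stage $j$. They therefore form a fraction at least $1-3/L$. In the remaining rounds, $r$ decreases from order $\eta$ to order $\varepsilon/\eta^2$. The gains of these rounds total at least
$$(1-3/L)\big(L-3\log(1/\eta)-O(1)\big)=L-O(t\log L),$$
which completes the induction.

Apply (8) to all $m/2$ stages together:
$$\tfrac12mL-O(t\log L)\le\tfrac12\log^2K+O(t\log L).$$
Since $t^2=mL$, this gives $\log K\ge t-O(\log L)$. The number of cuts is $pK$. ■

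## 6 Conclusions

With central or deep cuts and approximate centers, the second-order cone cutting surface method needs at most $mpL^{O(1)}\varepsilon^{-\psi(m/L)}$ cuts, independently of any condition number. For fixed even $m$, its worst-case number of cuts is $p\,e^{\sqrt{mL}}$ up to a power of $L$, and central linear cuts already attain this. In those dimensions the worst case grows more slowly than every power of $1/\varepsilon$ and faster than every power of $\log(1/\varepsilon)$.

We have not proved a matching lower bound for odd $m$, or when $m$ grows with $L$. We have also not optimized the power $\kappa$. When $m$ is much larger than $L$, the exponent $\psi$ is close to $2$. The gain over [16] is then in the dependence on $p$ and $\mu$, at the cost of a power of $L$.
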